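# Optimal Approximation Factors for the Information Constraint with Correlated Source and Channel State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Treust characterized the lossless transmission of a source correlated with the channel state, with or without empirical coordination. His condition compares $H(U)$ with a rate that is maximized over an auxiliary random variable. We study how well this rate can be approximated in polynomial time. Without coordination and for binary inputs, a concave program gives it within a factor $\pi$, for every finite channel and every correlation. For a coordination target whose probabilities are multiples of $1/q$, a semidefinite program gives it within an explicit factor $\rho_q\sim q/\ln q$, with $\rho_2=\pi$. Given the recent Unique Games Theorem, improving either factor is NP-hard. This remains true when only the correlation encodes the instance, and the benefit of correlation is NP-hard to approximate within any constant factor. As a special case, the approximation threshold of the binary-input Gel'fand–Pinsker capacity is $\pi$.

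## I. Introduction

The capacity formula of Gel'fand and Pinsker [2] involves an auxiliary random variable. For the Gaussian channel, Costa [3] found the best choice explicitly. For a general finite channel, the standard algorithm [4] works with all $|\mathcal X|^{|\mathcal S|}$ maps from states to inputs.

Le Treust [1] extended the formula to a source that is correlated with the state and decoded losslessly, while the channel inputs follow a prescribed empirical distribution; see also [5]. His information constraint inherits the auxiliary variable. To exhibit a benefit of correlation, he uses two substitutes in [1, Sec. V]: the choice $W=X$, and a decoder that knows the state. These two bounds can be arbitrarily far apart in ratio.

In this paper, we ask for the best efficiently computable substitute. We give upper and lower bounds whose ratio does not depend on the sizes of the source, state and output alphabets. The lower bounds use an auxiliary variable of Costa's form: a Gaussian vector plus a function of the source and state.

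We then show, by a reduction from Unique Games, that the ratio is optimal in two cases: binary inputs without coordination, and uniform coordination targets on any number of inputs. In the hard instances, the channel and the marginals of source and state depend only on the instance size. For binary inputs, it is hard to tell whether the correlation multiplies the rate by nearly $\pi$ or leaves it nearly unchanged.

Sec. II gives the model and Sec. III states the results. Sec. IV discusses earlier work, Sec. V gives an example and Sec. VI concludes. The proofs are in App. A–D.

## II. System Model

All alphabets are finite, logarithms are natural and $[q]=\{1,\dots,q\}$. The pairs $(U_i,S_i)$ are i.i.d. with law $\mathcal P_{\sf us}$, and the channel $\mathcal T(y|x,s)$ is memoryless. The encoder knows $(U^n,S^n)$. The decoder must recover $U^n$ from $Y^n$ with vanishing error probability.

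A *target* is a kernel $\mathcal Q(x|u,s)$. It is *achievable* if, in addition, the empirical distribution of $(U^n,S^n,X^n,Y^n)$ can be made to converge in probability to $\mathcal P_{\sf us}\otimes\mathcal Q\otimes\mathcal T$. Define

$$
G(\mathcal Q)=\sup_W\big(I(W;Y|U)-I(W;S|U)\big),
$$

$$
R(\mathcal Q)=I(U;Y)+G(\mathcal Q),\qquad R^\star=\sup_{\mathcal Q}R(\mathcal Q).
$$

Here $W$ ranges over finite random variables with Markov chain $Y-(X,S)-(U,W)$.

By [1, Th. III.1], the target $\mathcal Q$ is achievable if $R(\mathcal Q)>H(U)$ and is not achievable if $R(\mathcal Q)<H(U)$. Without coordination, the same holds with $R^\star$ [1, Cor. III.4].

Let $C$ be the Gel'fand–Pinsker capacity of $(\mathcal P_{\sf s},\mathcal T)$. Then $R^\star\ge C$, with equality when $U$ and $S$ are independent [1, Sec. IV]. The difference $R^\star-C$ is the *benefit of correlation*.

**Definition II.1.** An instance is given by tables of rational probabilities. A *factor-$\rho$ algorithm* for a quantity $V$ receives an instance and $\delta>0$. In time polynomial in the instance size and in $\ln(1/\delta)$, it returns $\hat V$ with $\hat V-\delta\le V\le\rho\hat V+\delta$.

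**Definition II.2.** A *unique game* is a bipartite multigraph on $A\cup B$ with a permutation $\pi_e$ of $[L]$ on each edge. A labeling $\ell$ satisfies $e=(a,b)$ if $\ell(b)=\pi_e(\ell(a))$. The *value* is the largest fraction of edges that one labeling satisfies.

We use the following statement, conjectured by Khot [6] and proved in the preprint [7].

> *Unique Games Theorem.* For every $\gamma>0$ there is $L$ such that it is NP-hard to distinguish games of value at least $1-\gamma$ from games of value at most $\gamma$.

By [8], all vertices of $B$ may be assumed to have the same degree. Only our NP-hardness conclusions rely on [7]. The inequalities and the reductions are unconditional.

## III. Computable Bounds and Their Optimality

**Definition III.1.** A *configuration* $v$ is a family of Euclidean vectors $v_{usx}$ such that, for each $(u,s)$, the vectors $(v_{usx})_x$ are orthogonal and their sum $a_{us}$ has norm one. It defines the target $\mathcal Q_v(x|u,s)=\|v_{usx}\|^2$ and the vectors

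$$
z_{uy}=\sum_{s,x}\mathcal P(s|u)\,\mathcal T(y|x,s)\,v_{usx}.
$$

Let $\mathcal Q'$ be a target whose support contains that of $\mathcal Q_v$. Denote by $P$ and $P'$ the laws of $(U,Y)$ under $\mathcal Q_v$ and $\mathcal Q'$. With $0/0=0$, set

$$
F(v,\mathcal Q')=\sum_{u,y}\mathcal P(u)\frac{\|z_{uy}\|^2}{P'(y|u)}-1,
\qquad
\Phi(v)=\mathbb E_P\ln\frac{\|z_{UY}\|^2}{P(Y|U)P(Y)},
$$

$$
\sigma(\mathcal Q)=\max_{v:\,\mathcal Q_v=\mathcal Q}F(v,\mathcal Q),
\qquad
\Phi^\star=\max_v\Phi(v).
$$

The constraints on $v$, and the quantities $P(y|u)$ and $\|z_{uy}\|^2$, are linear in the Gram matrix of $v$. Hence $\sigma(\mathcal Q)$ is the value of a semidefinite program. Moreover,

$$
\Phi(v)=H(Y)-\sum_{u,y}\mathcal P(u)P(y|u)\ln\frac{P(y|u)}{\|z_{uy}\|^2}
$$

is concave in the Gram matrix. Both values can therefore be computed within $\delta$, in the time allowed by Definition II.1, by the ellipsoid method [9]. For $\Phi^\star$, one first mixes the Gram matrix with a small multiple of the feasible point $\mathrm{Id}/|\mathcal X|$, which keeps the logarithms bounded.

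Let $\mu_q$ be the expected maximum of $q$ independent standard Gaussian variables. For $q\ge2$, set

$$
\theta_q=\frac{\sqrt q\,\mu_q}{q-1},
\qquad
\rho_q=\frac{2}{\theta_q^2}=\frac{2(q-1)^2}{q\,\mu_q^2}.
$$

Thus $\rho_2=\pi$ and $\rho_q\sim q/\ln q$. Below, $K$ is an absolute constant.

**Theorem III.2 (Fixed Coordination Target).** *For every source, channel and target:*

1. $G(\mathcal Q)\le\ln(1+\sigma(\mathcal Q))\le\sigma(\mathcal Q)$.
2. *If all $\mathcal Q(x|u,s)$ are multiples of $1/q$, then $G(\mathcal Q)\ge\sigma(\mathcal Q)/\rho_q$.*
3. *If all non-zero $\mathcal Q(x|u,s)$ are at least $1/q$, then $G(\mathcal Q)\ge\sigma(\mathcal Q)\ln q/(Kq)$.*

Under the hypothesis of part 2, the target is thus achievable if $\sigma(\mathcal Q)>\rho_qH(U|Y)$. It is not achievable if $\sigma(\mathcal Q)<H(U|Y)$.

**Theorem III.3 (No Coordination Constraint).** *For every source and every channel with binary input,*

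$$
\Phi^\star/\pi\le R^\star\le\Phi^\star .
$$

*For $|\mathcal X|=q$, the same holds with $Kq/\ln q$ in place of $\pi$.*

Denote by $\bar{\mathcal Q}$ the uniform target on $\mathcal X=[q]$. Note that $G(\bar{\mathcal Q})\le R(\bar{\mathcal Q})\le R^\star$.

**Theorem III.4 (Hardness from the Correlation Alone).** *Fix $q\ge2$ and $\varepsilon>0$. For some $\gamma>0$, the Unique Games problem reduces in deterministic polynomial time to each of the following two problems.*

1. *The first problem involves a constant $c>0$ and an explicit sequence of channels $\mathcal T_M$ with $q$ inputs and uniform state, each with capacity $|C-c|\le\varepsilon c$. The source alphabet also depends only on $M$. Given $M$ and a law $\mathcal P_{\sf us}$ with uniform marginals, distinguish*
$$
G(\bar{\mathcal Q})\ge(\rho_q-\varepsilon)c
\qquad\text{from}\qquad
R^\star\le(1+\varepsilon)c .
$$
2. *Given a channel with $q$ inputs and its state law, for a fixed binary source independent of the state, distinguish*
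$$
R(\bar{\mathcal Q})\ge(\rho_q-\varepsilon)H(U)
\qquad\text{from}\qquad
R^\star<H(U).
$$

**Corollary III.5 (Optimal Factors).** *Given the Unique Games Theorem, and unless $\mathrm P=\mathrm{NP}$, the best factors in Definition II.1 are as follows.*

| Quantity | Class of instances | Best factor |
|---|---|---|
| $G(\mathcal Q)$ or $R(\mathcal Q)$ | target probabilities multiples of $1/q$ | $\rho_q$ |
| $R^\star$ or $C$ | binary input | $\pi$ |
| $R^\star$ or $C$ | $q$ inputs | $\Theta(q/\ln q)$ |
| $R^\star-C$ | binary input | no constant |

*Proof.* The algorithms come from Theorems III.2 and III.3, with $U$ constant in the case of $C$. The lower bounds come from Theorem III.4, since $R^\star=C$ in its second problem. In its first problem, $R^\star-C$ is either at least $(\rho_q-1-2\varepsilon)c$ or at most $2\varepsilon c$, which gives the last row. ∎

## IV. Comparison with Previous Work

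- When $U=S$, one has $G(\mathcal Q)=I(X;Y|S)$, and the problem is that of state amplification [10]. No auxiliary variable is needed.

- When $U$ is independent of $S$, computing $R^\star$ means computing $C$. The algorithm of [4] is exponential in $|\mathcal S|$. Spivak and Permuter [11] recently showed that two strategies suffice when the *output* is binary. To our knowledge, neither a constant-factor algorithm nor an approximation threshold was known for binary *inputs*.

- A lower bound on the benefit of correlation is given in [1, Prop. IV.2]. Under the assumptions of Corollary III.5, no polynomial-time bound captures a fixed fraction of that benefit on all instances.

- Hardness results are known for one-shot channel coding, where the threshold is $1-1/e$ [12], for multiple access channels [13], and for Wyner's common information [14].

Several ideas in the proofs are borrowed. Gaussian rounding is due to Goemans and Williamson [15], and its $q$-ary form to Frieze and Jerrum [16]. For positive semidefinite quadratic forms on the cube, the optimal factor is $\pi/2$, by Nesterov [17], Khot and Naor [18], and Briët, Regev and Saket [19]. Our soundness proof follows the analysis of degree-one Fourier coefficients in [18], [20]. The permutations in App. D are Feistel permutations, as in [21].

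The new steps are the vector relaxation of a *difference* of mutual informations, its matching Gaussian auxiliary variable, and the channel used in the reduction. That channel explains why the threshold is $\pi$ rather than $\pi/2$. Suppressing a rare output completely produces twice the divergence predicted by the quadratic approximation.

## V. Numerical Values and an Example

| $q$ | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| $\rho_q$ | $\pi$ | $32\pi/27\approx3.72$ | $\approx4.25$ | $\approx6.04$ | $\approx9.02$ |

Let $S$ be uniform on $\{0,1\}^k$ and independent of $U$. Let $Y=(J,X\oplus S_J)$, with $J$ uniform on $[k]$, and take the uniform binary target. The two substitutes of [1, Sec. V], evaluated at this target, give only $0\le R(\bar{\mathcal Q})\le\ln2$.

For each $u$, a configuration has the form $v_{sx}=(a_s+(-1)^xe_s)/2$, with $a_s$ and $e_s$ orthonormal. Its value is

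$$
\|\mathbb E\,a_S\|^2-1+\frac1k\sum_{i=1}^k\big\|\mathbb E[(-1)^{S_i}e_S]\big\|^2\le\frac1k
$$

by Bessel's inequality. Equality holds for constant $a_s$ and $e_s=(-1)^{s_1}e$. Hence $\sigma(\bar{\mathcal Q})=1/k$, and Theorem III.2 gives

$$
\frac1{\pi k}\le R(\bar{\mathcal Q})\le\ln\Big(1+\frac1k\Big).
$$

## VI. Conclusion

The auxiliary variable of [1] can be replaced by a convex program of polynomial size. The price is a factor $\pi$ for binary inputs without coordination, and $\rho_q$ for targets with denominator $q$. Given the Unique Games Theorem, both factors are optimal unless $\mathrm P=\mathrm{NP}$. For $q\ge3$ inputs without coordination, and for the targets of Theorem III.2(3), we determine only the order $q/\ln q$. The exact constants in these cases remain open.

## Appendix A. Achievability Part of Theorem III.2

Let $N$ be a standard Gaussian vector, independent of $(U,S)$, in a space $\mathbb R^d$ containing the configuration. Say that $(v,\mathcal Q')$ is *$\theta$-roundable* if $X$ can be drawn from $(N,U,S)$ so that, for all $u,s,x$,

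$$
\mathbb P(x|u,s)=\mathcal Q'(x|u,s),\qquad
\mathbb E[N\mathbf 1_{X=x}\,|\,u,s]=\theta\big(v_{usx}-\mathcal Q'(x|u,s)\,a_{us}\big).
\tag{1}
$$

Mixing with a draw independent of $N$ shows that the property then holds for every smaller $\theta\ge0$.

**Lemma A.1.** *If $(v,\mathcal Q')$ is $\theta$-roundable, then $G(\mathcal Q')\ge\frac{\theta^2}{2}F(v,\mathcal Q')$.*

*Proof.* Take $W=N+\theta a_{US}$. By (1), $\mathbb E[W\mathbf 1_{X=x}|u,s]=\theta v_{usx}$, so $\mathbb E[W|u,y]=\theta z_{uy}/P'(y|u)$. Therefore

$$
\mathbb E\|W\|^2=d+\theta^2,\qquad
\mathbb E\big\|\mathbb E[W|U,Y]\big\|^2=\theta^2\big(1+F(v,\mathcal Q')\big).
$$

Comparison with a Gaussian density of identity covariance gives

$$
\begin{aligned}
h(W|U,Y)&\le\tfrac d2\ln(2\pi)+\tfrac12\mathbb E\big\|W-\mathbb E[W|U,Y]\big\|^2\\
&=\tfrac d2\ln(2\pi e)-\tfrac{\theta^2}{2}F(v,\mathcal Q').
\end{aligned}
$$

On the other hand, $h(W|U,S)=\frac d2\ln(2\pi e)$. The difference $h(W|U,S)-h(W|U,Y)$ equals $I(W;Y|U)-I(W;S|U)$. Finite quantizations of $W$ preserve the target and the Markov chain, and they approach both mutual informations. ∎

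Condition (1) can be checked separately for each $(u,s)$. We drop these indices and write $p_x=\mathcal Q'(x|u,s)$.

**Lemma A.2.** *Condition (1) can be met in each of the following cases.*

- *(a) $p_x=\|v_x\|^2$ is a multiple of $1/q$ for all $x$, and $\theta=\theta_q$.*
- *(b) $p_x\ge\max(\delta,\|v_x\|^2/2)$ whenever $v_x\ne0$, where $\delta\le1/2$, and $\theta^2=c_0\,\delta\ln(1/\delta)$ for an absolute constant $c_0>0$.*
- *(c) $\mathcal X=\{0,1\}$, $p_x=\lambda\|v_x\|^2+(1-\lambda)/2$ with $\lambda\in\{0,2/3\}$, and $\theta^2=2/\pi$.*

*Proof.* Let $g(p)$ be the standard Gaussian density at its $p$-quantile. A half-space of measure $p$ has a first moment of norm $g(p)$.

(a) After adding dimensions, write each $v_x$ as a sum of $qp_x$ vectors $e_l/\sqrt q$, where $e_1,\dots,e_q$ are orthonormal. Let $l^\star$ maximize $\langle N,e_l\rangle$. The sum $\sum_l\langle N,e_l\rangle$ is independent of $l^\star$, so by symmetry

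$$
\mathbb E[N\mathbf 1_{l^\star=l}]
=\frac{\mu_q}{q-1}\Big(e_l-\frac1q\sum_{l'}e_{l'}\Big)
=\theta_q\Big(\frac{e_l}{\sqrt q}-\frac aq\Big).
$$

Let $X$ be the input whose group contains $l^\star$. Summing over each group gives (1).

(b) For $v_x\neq0$, let $B_x$ be the indicator that $\langle N,v_x\rangle$ lies in its upper tail of probability $p_x/2$. These indicators are independent. For $t_x\in[0,1/2]$, set

$$
\varphi_x=t_x\,(B_x-p_x/2)\prod_{x'\ne x}(1-B_{x'}).
$$

Set $B_x=\varphi_x=0$ when $v_x=0$. Given $N$, choose $X=x$ with probability

$$
p_x\Big(1-\sum_{x'}\varphi_{x'}\Big)+\varphi_x .
$$

At most one $\varphi_x$ is positive, and $-p_x/4\le\varphi_x\le1/2$. So these numbers are non-negative, and they sum to one. Since $\mathbb E\varphi_x=0$, the law of $X$ is $p$.

The product in $\varphi_x$ has mean at least $1/2$. Hence $\mathbb E[N\varphi_x]$ points along $v_x$, and $t_x$ can give it any norm up to $g(p_x/2)/4$. Recall that $g(p)\ge c_1p\sqrt{\ln(1/p)}$ for $p\le1/2$. Thus

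$$
\frac{g(p_x/2)^2}{16\|v_x\|^2}\ge c_0\,p_x\ln\frac2{p_x}\ge c_0\,\delta\ln\frac1\delta .
$$

We can therefore arrange $\mathbb E[N\varphi_x]=\theta v_x$ for all $x$, which gives (1).

(c) Write $\|v_0\|^2=(1+m)/2$. Then $p_0=(1+\lambda m)/2$ and

$$
\|v_0-p_0a\|^2=\tfrac14\big(1-(2\lambda-\lambda^2)m^2\big).
$$

The identity $gg''=-1$ gives $(g^2)''\ge-2$. Expanding at $1/2$,

$$
g(p_0)^2\ge\frac1{2\pi}-\frac{\lambda^2m^2}{4}\ge\frac2\pi\|v_0-p_0a\|^2 .
$$

The second inequality holds because $\lambda\le4/(2+\pi)$. Take a half-space of measure $p_0$ with inward normal $v_0-p_0a$, and mix it with an independent draw. This gives (1) for $x=0$. The case $x=1$ follows from $\mathbb EN=0$. ∎

Parts 2 and 3 of Theorem III.2 follow by applying Lemma A.1, with cases (a) and (b), to a configuration attaining $\sigma(\mathcal Q)$.

## Appendix B. Converse Part of Theorem III.2

**Lemma B.1.** *For every target $\mathcal Q$ and every admissible $W$, there is a configuration with $\mathcal Q_v=\mathcal Q$ and*

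$$
I(U,W;Y)-I(W;S|U)\le\Phi(v).
$$

*Proof.* By the functional representation lemma [22], $X$ is a function of $(W,U,S)$ and of a finite variable independent of them. Appending that variable to $W$ leaves $I(W;S|U)$ unchanged and does not decrease $I(U,W;Y)$. So assume that $X$ is a function of $(W,U,S)$.

Define $v_{usx}=\big(\sqrt{P(w,x|u,s)}\big)_{w}$. For fixed $(u,s)$, these vectors have disjoint supports. They form a configuration with $\mathcal Q_v=\mathcal Q$. The coordinate $w$ of $z_{uy}$ equals

$$
P(w,y|u)\;\mathbb E\big[P(w|u,S)^{-1/2}\,\big|\,u,w,y\big].
$$

Consequently,

$$
\ln\frac{\|z_{uy}\|^2}{P(y|u)^2}
=\ln\sum_wP(w|u,y)\,\mathbb E\bigg[\sqrt{\frac{P(w|u,y)}{P(w|u,S)}}\;\bigg|\,u,w,y\bigg]^2
\ge\mathbb E\bigg[\ln\frac{P(W|u,y)}{P(W|u,S)}\,\bigg|\,u,y\bigg].
$$

The last step uses Jensen's inequality twice. The right-hand side averages to $I(W;Y|U)-I(W;S|U)$. Adding $I(U;Y)$ to both averages proves the lemma. ∎

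For $\mathcal Q'$ as in Definition III.1, let $\imath'(u,y)=\ln\big(P'(y|u)/P'(y)\big)$. Then

$$
\begin{aligned}
\Phi(v)&=\mathbb E_P\ln\frac{\|z_{UY}\|^2}{P(Y|U)P'(Y|U)}+\mathbb E_P[\imath']-D(P_Y\|P'_Y)\\
&\le\ln\big(1+F(v,\mathcal Q')\big)+\mathbb E_P[\imath'],
\end{aligned}
\tag{2}
$$

again by Jensen's inequality. For $\mathcal Q'=\mathcal Q_v$, the last term is $I(U;Y)$. With Lemma B.1, this proves part 1 of Theorem III.2.

## Appendix C. Proof of Theorem III.3

Lemma B.1 gives $R^\star\le\Phi^\star$. For the lower bound, let $v$ attain $\Phi^\star$. Rounding will change the target, and hence $I(U;Y)$. We control this change by using two targets.

For binary inputs let $\mathcal Q_0=\bar{\mathcal Q}$. For $q$ inputs let $\mathcal Q_0=(\mathcal Q_v+\bar{\mathcal Q})/2$. In both cases, let

$$
\mathcal Q_1=\tfrac23\mathcal Q_v+\tfrac13\mathcal Q_0 .
$$

Both pairs $(v,\mathcal Q_j)$ are $\theta$-roundable. In the binary case this is Lemma A.2(c), and $\rho:=2/\theta^2=\pi$. In the general case it is Lemma A.2(b) with $\delta=1/(6q)$, and we may take $\rho=Kq/\ln q$. In either case we have, or may assume, $\rho\ge3$.

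Denote by $P_j$, $\imath_j$ and $I_j$ the law, information density and mutual information of $(U,Y)$ under $\mathcal Q_j$. The laws $P_0$ and $P_1=\frac23P+\frac13P_0$ have the same support. We claim that

$$
\mathbb E_P[\imath_0+\imath_1]\le3I_1 .
\tag{3}
$$

Let $r=P_1(u|y)/P_0(u|y)=e^{\imath_1-\imath_0}$ and $\alpha=P_0(y)/(3P_1(y))$. Then $\alpha\le1$ and $r\ge\alpha$. On $[\alpha,\infty)$,

$$
\alpha(r-1-\ln r)\le r\ln r-r+1 .
$$

Indeed, both sides vanish to first order at $r=1$, and their second derivatives satisfy $\alpha/r^2\le1/r$. Multiplying by $P_1(y)P_0(u|y)$ and summing gives

$$
\tfrac13\mathbb E_{P_0}[\imath_0-\imath_1]\le\mathbb E_{P_1}[\imath_1-\imath_0].
$$

Now substitute $\frac13\mathbb E_{P_0}\imath_1=I_1-\frac23\mathbb E_P\imath_1$ and $\mathbb E_{P_1}\imath_0=\frac23\mathbb E_P\imath_0+\frac13I_0$. The result is $\mathbb E_P[\imath_0+\imath_1]\le3I_1-I_0$, which proves (3).

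Finally,

$$
2\Phi^\star\le F(v,\mathcal Q_0)+F(v,\mathcal Q_1)+3I_1
\le\rho\big(G(\mathcal Q_0)+G(\mathcal Q_1)+I_1\big)
\le2\rho R^\star .
$$

The first inequality comes from (2) and (3). The second comes from Lemma A.1 and $\rho\ge3$. ∎

## Appendix D. Proof of Theorem III.4

Write $\psi(r)=r\ln r-r+1$. This function is convex, and $0\le\psi(1-t)\le t^2$ for $t\le1$. If $|t|\le\tau<1$, then $\psi(1-t)\le t^2/(2(1-\tau))$.

### 1) A lemma on strategies

Let $\xi$ be uniform on $[q]^k$. For a randomized map $f:[q]^k\to[q]$ and for $\alpha\in\mathbb R^k$, define

$$
\hat f(i)=\frac{q\,\mathbb P(f(\xi)=\xi_i)-1}{q-1},\qquad
Z_x=\sum_i\alpha_i\Big(\mathbf 1_{\xi_i=x}-\frac1q\Big),\qquad
\Lambda(\alpha)=\frac q{q-1}\mathbb E\max_xZ_x .
$$

Then $\langle\alpha,\hat f\rangle\le\Lambda(\alpha)$, with equality when $f$ selects a maximizer of $Z_x$.

**Lemma D.1.** *One has $\|\hat f\|\le1$. Moreover, there is a function $\omega(\tau)$, independent of $k$ and tending to $0$ with $\tau$, such that*

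$$
\big|\Lambda(\alpha)-\theta_q\|\alpha\|\big|\le\omega(\tau)
\qquad\text{whenever }\|\alpha\|\le1,\ \|\alpha\|_\infty\le\tau .
$$

*Proof.* Since $\sum_xZ_x=0$, we have $(\max_xZ_x)^2\le(1-1/q)\sum_xZ_x^2$. Also $\mathbb E\sum_xZ_x^2=(1-1/q)\|\alpha\|^2$. So $\Lambda(\alpha)\le\|\alpha\|$, which gives the first claim.

Take any sequence with $\|\alpha\|_\infty\to0$ and $\|\alpha\|\to b\le1$. By Lindeberg's theorem, $(Z_x)$ converges in law to $b(N_x-\bar N)/\sqrt q$. Here $N_1,\dots,N_q$ are independent standard Gaussians and $\bar N$ is their average. Second moments are bounded, so $\Lambda(\alpha)\to\theta_qb$. The uniform statement follows by passing to subsequences. ∎

### 2) Parameters and channel

Fix a small $\epsilon>0$. Below, $o(1)$ tends to zero with $\epsilon$, uniformly in the game. We choose constants in the following order.

1. Choose $\tau\le\epsilon$ with $\omega(\tau)\le\epsilon$.
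2. Choose an integer $D$ and $\gamma>0$ with $8\sqrt{1/D+\gamma}\le\epsilon\tau^3$.
3. Let $L$ be the number of labels for this $\gamma$. Every game has value at least $1/L$, so we may assume $L\ge1/\gamma$.
4. Choose an integer $m$ with $\sqrt{q/m}\le\tau$, and set $k=Lm$.
5. Choose a small rational $\eta>0$, as specified in Step 5.

Identify $[k]$ with $[L]\times[m]$, and let each $\pi_e$ act on the first coordinate. Put $M=k|B|$ and identify $B\times[k]$ with $\mathbb Z_M$. Taking disjoint copies of the game, we may assume that $M$ exceeds any given constant. The elements of $\mathcal J=\mathbb Z_M^2$ are called *names*.

A state of $\mathcal T_M$ is a pair $s=(\xi,j)\in[q]^k\times\mathcal J^{D\times k}$. On input $x$, the channel picks $(d,i)\in[D]\times[k]$ uniformly. If $x\ne\xi_i$, it outputs the name $j_{di}$ with probability $\eta$. In all other cases it outputs $\bot$.

Let $\nu$ be the output law with $\nu(y)=\eta(1-1/q)/|\mathcal J|$ for every name $y$. Set

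$$
\kappa=\frac{\eta(1-1/q)}{k},\qquad c=\frac{\kappa}{\rho_q}=\frac{\kappa\theta_q^2}{2}.
$$

The game defines a state law $P^\circ$ as follows.

- Draw $a\in A$ with probability proportional to its degree.
- Draw independent uniform edges $e_d=(a,b_d)$ at $a$, and independent uniform $n_d\in\mathbb Z_M$, for $d\in[D]$.
- Set $j_{di}=\big((b_d,\pi_{e_d}(i)),n_d\big)$, and draw $\xi$ uniformly and independently.

Call a pair $\beta=(b,n)$ a *clone*. Each clone has $k$ names, one for each label. Row $d$ of $j$ lists the names of one clone, in the order given by $\pi_{e_d}$. Since the degrees in $B$ are equal, the selected name $j_{di}$ is uniform on $\mathcal J$. In particular, the target $\bar{\mathcal Q}$ produces the output law $\nu$.

### 3) Games of large value

Suppose that $\ell$ satisfies a fraction at least $1-\gamma$ of the edges, and let $S\sim P^\circ$. Take $W$ uniform on $[m]$ and independent of all the variables above. Put $X_0=\xi_{(\ell(a),W)}$.

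Given $(a,S)$, the law of $X_0$ is the empirical law of $m$ independent uniform symbols. Its mean variational distance from the uniform law is at most $\sqrt{q/m}$. A maximal coupling therefore gives an input $X$ that is uniform given $(a,S)$, with $\mathbb P(X\ne X_0)\le\tau$. The target is exactly $\bar{\mathcal Q}$.

Let $E_w$ be the set of names $((b,(\ell(b),w)),n)$. Then $\nu(E_w)=\kappa$. Each row of $j$ contains exactly one name of $E_W$. That name cannot be emitted if the edge of the row is satisfied and $X=X_0$. Hence

$$
\mathbb P(Y\in E_W)\le\frac\eta k(\gamma+\tau)\le4\epsilon\kappa .
$$

We have $I(W;S)=0$ and

$$
I(W;Y)=\mathbb E_W\sum_y\nu(y)\,\psi\Big(\frac{P(y|W)}{\nu(y)}\Big)\ge\kappa\,\psi(4\epsilon)=\kappa(1-o(1)).
\tag{4}
$$

The inequality keeps only the terms $y\in E_W$. It then uses Jensen's inequality and the fact that $\psi$ decreases on $[0,1]$.

### 4) Games of small value, with state law $P^\circ$

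Suppose that the value is at most $\gamma$. Let $f$ be any randomized map from states to inputs, and write $f_j=f(\cdot,j)$. Under $P^\circ$, the name $y$ is emitted with probability $\nu(y)(1-t_y)$, where

$$
t_y=\mathbb E[\hat f_j(i)\mid j_{di}=y].
$$

For a clone $\beta$, collect these numbers in a vector $t_\beta\in\mathbb R^k$. With $d$ uniform,

$$
t_\beta=\mathbb E\big[\hat f_j\circ\pi_{e_d}^{-1}\,\big|\,(b_d,n_d)=\beta\big].
\tag{5}
$$

Thus $\|t_\beta\|\le1$. Call $\beta$ *heavy* if $\|t_\beta\|_\infty>\tau$. We claim that at most a fraction $\epsilon$ of the clones are heavy.

Give each clone a label $l_\beta$ that maximizes $|t_\beta(l)|$. Row $d$ then suggests the index $\pi_{e_d}^{-1}(l_{(b_d,n_d)})$. Given $a$, the $D$ suggestions are i.i.d., with some law $p_a$ on $[k]$.

We have $\mathbb E\max_ip_a(i)\le\gamma$. To see this, label $a$ by the first coordinate of a maximizer, and label each $b$ by the first coordinate of $l_{(b,n)}$ for a uniform $n$. This labeling satisfies on average a fraction at least $\mathbb E\max_ip_a(i)$ of the edges.

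Let $\phi_i$ be the fraction of rows that suggest $i$. It follows that

$$
\mathbb E\max_i\phi_i\le\Big(\mathbb E\sum_i\phi_i^2\Big)^{1/2}\le\sqrt{1/D+\gamma}.
\tag{6}
$$

Now let $j$ guess an index uniformly among those with $|\hat f_j(i)|>\tau/2$, if there are any. There are at most $4/\tau^2$ such indices. By (5), given that the clone of a random row is heavy, its suggestion is among them with probability at least $\tau/2$. So the guess agrees with a random row with probability at least $\mathbb P(\text{heavy})\,\tau^3/8$. With (6) and the choice of $D$ and $\gamma$, this proves the claim.

If $\beta$ is not heavy, (5) and Lemma D.1 give

$$
\|t_\beta\|^2=\mathbb E\big[\langle t_\beta\circ\pi_{e_d},\hat f_j\rangle\,\big|\,\beta\big]\le\theta_q\|t_\beta\|+\epsilon .
$$

Hence $\|t_\beta\|^2\le\theta_q^2+2\epsilon$. Writing $\mathbb E_y$ for the uniform average over names, we obtain

$$
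k\,\mathbb E_y\psi(1-t_y)\le\frac{\theta_q^2+2\epsilon}{2(1-\tau)}+\epsilon=\frac1{\rho_q}+o(1).
\tag{7}
$$

### 5) Games of small value, with any state law

An auxiliary variable may be correlated with the state. So let the state have any law $\tilde P$ with $\Delta=D(\tilde P\|P^\circ)<\infty$, and keep the strategy $f$. Let $\tilde P_Y$ be the output law. For a name $y$, put $r_y=\tilde P_Y(y)/\nu(y)$ and $r_y^\circ=1-t_y\in[0,2]$. Let $\lambda_y$ be the density of the selected name under $\tilde P$, relative to the uniform law. Then

$$
r_y\le2\lambda_y,\qquad
\mathbb E_y\psi(\lambda_y)\le\Delta,\qquad
\mathbb E_y|r_y-r_y^\circ|\le2\sqrt{2\Delta}.
$$

The second inequality is data processing and the third is Pinsker's inequality.

Uniform continuity of $\psi$ on $[0,8]$ gives a constant $K_1$, depending only on $\epsilon/k$, such that

$$
\psi(r_y)\le\psi(r_y^\circ)+\frac{\epsilon}{2k}+K_1|r_y-r_y^\circ|
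\qquad\text{if }r_y\le8 .
$$

If $r_y>8$, then $\lambda_y>4$, and $\psi(r_y)\le\psi(2\lambda_y)\le K_2\psi(\lambda_y)$ for an absolute constant $K_2$. Average over $y$ and bound the term in $\sqrt\Delta$ by the arithmetic-geometric mean inequality. This gives

$$
\mathbb E_y\psi(r_y)\le\mathbb E_y\psi(r_y^\circ)+\frac\epsilon k+K_3\Delta,
$$

where $K_3$ depends only on $\epsilon/k$.

Now fix $\eta\le\min(1/K_3,\epsilon/(4k))$. In the sum $D(\tilde P_Y\|\nu)=\sum_y\nu(y)\psi(\tilde P_Y(y)/\nu(y))$, the symbol $\bot$ contributes at most $\eta^2/(1-\eta)\le\epsilon\kappa$. With (7), we conclude that for all $\tilde P$ and $f$,

$$
D(\tilde P_Y\|\nu)-D(\tilde P\|P^\circ)\le c\,(1+o(1)).
\tag{8}
$$

For any source and any auxiliary variable,

$$
I(U,W;Y)-I(W;S|U)\le\mathbb E\big[D(P_{Y|U,W}\|\nu)-D(P_{S|U,W}\|P_{S|U})\big].
\tag{9}
$$

If $U$ is independent of $S\sim P^\circ$, then (8) and (9) give $R^\star\le c(1+o(1))$. Choose a rational binary source whose entropy exceeds this bound by at most $\epsilon c$. With (4) and $\kappa=\rho_qc$, this proves part 2 of the theorem.

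### 6) Moving the game into the correlation

Choose a prime $p\in[M^2,2M^2]$. The source $U$ is a uniform triple of polynomials of degree less than $Dk$ over $\mathbb F_p$. Reducing their values modulo $M$ gives three maps $h_1,h_2,h_3:\mathbb Z_M\to\mathbb Z_M$. At any $Dk$ distinct points, the values of each map are independent, and each value is within $1/M$ of uniform. The source acts on the names $(y_1,y_2)$ by the permutation

$$
y_1\leftarrow y_1+h_1(y_2),\qquad
y_2\leftarrow y_2+h_2(y_1),\qquad
y_1\leftarrow y_1+h_3(y_2).
$$

Draw a state from $P^\circ$, independently of $U$, and apply this permutation to all its names. Call the result $S$.

The channel commutes with permutations of the names, and $\nu$ is invariant under them. Hence (4) and (8) hold conditionally on each $U=u$, with $P_{S|U=u}$ in place of $P^\circ$. Using (9), we get

$$
\begin{aligned}
G(\bar{\mathcal Q})&\ge\rho_qc\,(1-o(1))&&\text{for games of large value},\\
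R^\star&\le c\,(1+o(1))&&\text{for games of small value}.
\end{aligned}
\tag{10}
$$

The law of $S$ is within $O(1/M)$ of uniform. Indeed, each of the following statements holds up to an error $O(1/M)$.

- The $Dk$ original names are distinct, because the $n_d$ are.
- The first update makes their first coordinates distinct.
- The second update makes their second coordinates independent and uniform, hence distinct.
- The third update makes their first coordinates independent and uniform, given the second coordinates.

Use a maximal coupling to make $S$ exactly uniform, leaving $U$ unchanged. This alters $\mathcal P_{\sf us}$ by $\delta=O(1/M)$ in variational distance. For a fixed kernel $P(w,x|u,s)$, the objectives defining $G$ and $R$ are signed sums of four entropies of $S$ or $Y$, possibly conditional. Each changes by $O\big(\delta\ln(|\mathcal S||\mathcal Y|/\delta)\big)$, whatever the size of the conditioning alphabet [23]. This tends to zero as $M\to\infty$, while $c$ does not depend on $M$. So (10) still holds for large $M$.

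The alphabets have sizes $|\mathcal U|=p^{3Dk}$, $|\mathcal S|=q^kM^{2Dk}$ and $|\mathcal Y|=M^2+1$. All tables are computable in polynomial time.

### 7) The capacity of $\mathcal T_M$ with uniform state

For the upper bound, consider the game in which a single vertex $a$ is joined to every $b\in B$ by $L$ edges, carrying all cyclic shifts. Its value is $1/L\le\gamma$, and it leads to the same channel $\mathcal T_M$. By (10), $C\le R^\star\le c(1+o(1))$.

For the lower bound, let $W=\pm1$ be uniform and independent of $S$. Let $X$ maximize $Z_x$ for $\alpha=W(1,\dots,1)/\sqrt k$. Given $W=\pm1$, every name $y$ is emitted with probability $\nu(y)(1-t_\pm)$. Since $k^{-1/2}\le\tau$, Lemma D.1 gives

$$
t_\pm=\pm\frac{\theta_q+o(1)}{\sqrt k},\qquad |t_\pm|\le\tau .
$$

Dropping the non-negative contribution of $\bot$ to $I(W;Y)$,

$$
\begin{aligned}
C&\ge\kappa k\Big[\frac{\psi(1-t_+)+\psi(1-t_-)}2-\psi\Big(1-\frac{t_++t_-}2\Big)\Big]\\
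&\ge\kappa k\,\frac{(t_+-t_-)^2}{8(1+\tau)}=c\,(1-o(1)).
\end{aligned}
$$

Together with (10), this proves part 1 when $\epsilon$ is small enough. ∎
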